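\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\modelA}{\mathfrak{A}}
\newcommand{\modelB}{\mathfrak{B}}
\newcommand{\modelC}{\mathfrak{C}}
\newcommand{\modelG}{\mathfrak{G}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\At}{At}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SharpP}{\#\mathrm{P}}
\newcommand{\PEXP}{\mathrm{PEXP}}
\newcommand{\PNPPP}{\mathrm{P}^{\NP^{\PP}}}
\newcommand{\ENPPP}{\mathrm{EXP}^{\NP^{\PP}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complexity of Almost Sure Entailment in the Ackermann Fragment \\ with Zero, One and Two Leading Existential Quantifiers}
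\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a given $\forall\exists^*$ sentence holds in almost all large finite models of a given sentence of the Ackermann fragment with equality. Over relational vocabularies of unbounded arity, we prove that this problem is \textsc{ExpTime}-complete with no leading existential quantifier, $\PEXP$-complete with one, and $\ENPPP$-complete with two or more. The upper bounds rest on an asymptotic formula for the number of models, which also gives a first-order convergence law.
\end{abstract}

\maketitle

\section{Introduction}

By the 0-1 law \cite{glebskii,fagin}, a relational first-order sentence holds either in almost all finite structures or in almost none. The law breaks down if we look only at the models of another sentence $\theta$. The resulting conditional probabilities need not converge \cite{liogonkii}, and even when they do, the limit cannot in general be computed \cite{ghk-nonunary}. Convergence is known when $\theta$ uses only unary relation symbols \cite{liogonkii,ghk-unary}, and when $\theta$ is one of the special universal sentences called parametric \cite{oberschelp}. More recent results can be found in \cite{demin}.

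In this paper $\theta$ comes from the Ackermann fragment $[\exists^*\forall\exists^*]_=$, which consists of the relational prenex sentences, possibly with equality, that have at most one universal quantifier \cite{borger97}. The complexity of its satisfiability problem depends on the number of leading existential quantifiers. With two or more the problem is \textsc{NExpTime}-complete \cite{kolaitisvardi,jaakkola}. With none it is \textsc{ExpTime}-hard \cite{furer}, and Jaakkola \cite{jaakkola} proved that with one it is still in \textsc{ExpTime}. Thus the first leading quantifier costs nothing if we are looking for \emph{some} model. We ask whether it remains free if we want to know what a \emph{typical} model looks like.

Let $\mu_n(\theta)$ be the fraction of structures with domain $\{1,\dots,n\}$ that satisfy $\theta$, and let $\mu_n(\varphi\mid\theta):=\mu_n(\theta\land\varphi)/\mu_n(\theta)$. We consider two problems for the fragment $[\exists^k\forall\exists^*]_=$.
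\begin{itemize}
    \item \emph{Almost sure entailment.} Given a sentence $\theta$ of the fragment and a \emph{query} $\varphi\in[\forall\exists^*]_=$, does $\mu_n(\varphi\mid\theta)$ tend to $1$?
    \item \emph{Growth comparison.} Given sentences $\theta_0,\theta_1$ of the fragment, does $\mu_n(\theta_0)/\mu_n(\theta_1)$ tend to $0$?
\end{itemize}
If the denominator is $0$ for all large $n$, the answer is no. As in \cite{jaakkola}, the vocabulary is part of the input and arities are not bounded. Ordinary entailment is undecidable already for $k=0$. Indeed, the class $[\forall\exists\forall]$ is undecidable \cite{borger97}, and $\forall x\exists y\forall z\,\psi$ is unsatisfiable exactly when $\forall x\exists y\,E(x,y)$ entails $\exists x\exists y\exists z(E(x,y)\land\neg\psi)$, where $E$ is a new symbol.

Our main result places the cases $k=0$, $k=1$ and $k\geq2$ in three complexity classes.

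\begin{theorem}\label{theorem:main}
    Over relational vocabularies of unbounded arity, almost sure entailment of $[\forall\exists^*]_=$ queries and growth comparison are both
    \begin{enumerate}
        \item \textsc{ExpTime}-complete for $[\forall\exists^*]_=$,
        \item $\PEXP$-complete for $[\exists\forall\exists^*]_=$,
        \item $\ENPPP$-complete for $[\exists^k\forall\exists^*]_=$ for every $k\geq 2$, and for $[\exists^*\forall\exists^*]_=$.
    \end{enumerate}
    The lower bounds for entailment hold for the fixed query $\exists x\,P(x)$, even under the promise that the limit is $0$ or $1$. The upper bound in the third case holds for all queries in $[\exists^*\forall\exists^*]_=$.
\end{theorem}

Here $\PEXP$ is the exponential time analogue of $\PP$. It contains \textsc{NExpTime}, so we obtain the following contrast with satisfiability.

\begin{corollary}
    Unless \textsc{ExpTime} $=$ \textsc{NExpTime} $=\PEXP$, neither of the two problems for $[\exists\forall\exists^*]_=$ reduces in polynomial time to the same problem for $[\forall\exists^*]_=$.
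\end{corollary}

The upper bounds are derived from the following limit law.

\begin{theorem}\label{theorem:limit}
    Let $\theta\in[\exists^k\forall\exists^*]_=$ be a relational sentence which has a model with more than $k$ elements. There are rationals $\gamma>0$ and $0<\lambda\leq1$ and an integer $0\leq r\leq k$ such that
    \[\mu_n(\theta)=(\gamma+O(1/n))\,n^r\lambda^n.\]
    For every relational first-order sentence $\varphi$, the sequence $\mu_n(\varphi\mid\theta)$ converges to a rational number which can be computed from $\theta$ and $\varphi$. If $k=0$, this number is $0$ or $1$.
\end{theorem}

The closest earlier work that we know of is \cite{ghk-unary}, which determines the complexity of the limit for unary $\theta$, and \cite{kolaitisvardi}, which treats the unconditional probabilities of existential second-order Ackermann sentences. We are mainly concerned with non-unary sentences whose unconditional probability tends to $0$. Counting the models of one given size is a different problem. Its weighted version was classified for prefix classes in \cite{kuusistolutz}, and $\PEXP$-complete inference problems over a given domain appear in \cite{cozman}.

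To prove Theorem \ref{theorem:limit}, we will show that a typical model of $\theta$ consists of at most $k$ special elements and a random part whose elements have their types in a certain set. This set is defined by an exponentially long formula in disjunctive normal form, and $\lambda$ is the fraction of assignments that satisfy it. Roughly speaking, the first leading quantifier forces us to count these assignments, and the second forces us to maximize the count.

\section{Preliminaries}

Vocabularies are finite and consist of relation symbols of positive arity. Structures are written $\modelA,\modelB,\dots$ and their domains $A,B,\dots$. The empty structure is allowed as an auxiliary object, but not as a model. We write $[n]:=\{1,\dots,n\}$ and use $\mu_n$ also for the uniform distribution on the $\tau$-structures with domain $[n]$. The probability of a sentence does not change if $\tau$ is enlarged, so we always let $\tau$ contain the symbols of all sentences under discussion. We add vacuous quantifiers to prefixes whenever convenient.

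For a finite set $C$, let $\At(C)$ be the set of \emph{atoms} $R(w_1,\dots,w_l)$ such that $R\in\tau$, every $w_i$ is in $C\cup\{x\}$, and at least one $w_i$ is the variable $x$. A \emph{type over} $C$ is a mapping $\At(C)\to\{0,1\}$. If $C\subseteq A$ and $a\in A-C$, then $\tp_{\modelA}[a/C]$ is the type which records the truth values of the atoms in $\modelA$ when $x$ is interpreted as $a$. The \emph{density} of a set $T$ of types over $C$ is $|T|/2^{|\At(C)|}$. A \emph{profile over} $C$ is a partial mapping $\rho$ from $\At(C)$ to $\{0,1\}$, and $[\rho]$ is the set of types that extend it.

\begin{definition}
    A \emph{pattern} is a pair $p=(\modelC,T)$, where $\modelC$ is a finite, possibly empty, structure and $T$ is a nonempty set of types over $C$. Its \emph{domain} is $C$, and its density $\delta(p)$ is the density of $T$. A structure $\modelA$ \emph{fits} $p$, if $\modelC$ is a substructure of $\modelA$ and $\tp_{\modelA}[a/C]\in T$ for every $a\in A-C$.
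\end{definition}

A \emph{copy} of a pattern is obtained by renaming the elements of its domain. If $C\subseteq[n]$, then $F_p$ denotes the event that a structure with domain $[n]$ fits $p$. The types of distinct elements over $C$ are independent of each other and of the structure on $C$. Hence
\begin{equation}\label{eq:fit}
    \mu_n(F_p)=2^{-e(|C|)}\,\delta(p)^{n-|C|},\qquad\text{where } e(j):=\sum_{R\in\tau}j^{\mathrm{arity}(R)}.
\end{equation}

Completeness refers to polynomial time many-one reductions. A language is in $\PEXP$ if there is a nondeterministic exponential time machine for which more than half of the paths accept exactly on the words of the language. It is in $\ENPPP$ if it is decided in deterministic exponential time with an $\NP^{\PP}$ oracle, where oracle queries may be exponentially long. Equivalently, the language is in $\PP$, respectively $\PNPPP$, after each word $w$ has been padded to length $2^{|w|^d}$ for a suitable constant $d$.

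Recall that $\mathrm{GapP}$ is the class of differences of $\SharpP$ functions, that comparing two $\SharpP$ functions is a $\PP$ problem, and that $\mathrm{P}^{\SharpP}=\mathrm{P}^{\PP}$. We will also use the following results.
\begin{itemize}
    \item[(C1)] $\PP$ contains $\NP$ and is closed under polynomial time truth-table reductions \cite{fortnowreingold}.
    \item[(C2)] The polynomial hierarchy is contained in $\mathrm{P}^{\PP}$ \cite{toda}.
    \item[(C3)] $\mathrm{GapP}$ contains the polynomial time computable integer functions and is closed under subtraction and under sums and products of polynomially many terms \cite{ffk}.
    \item[(C4)] For every $X\in\NP^{\PP}$ there is $h_X\in\mathrm{GapP}$ such that $w\in X$ if and only if $h_X(w,c)=0$ for some string $c$ of a prescribed polynomial length \cite{toran}.
\end{itemize}

\section{Proof of the limit law}\label{section:limit}

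We begin with the structures that fit a single pattern $p=(\modelC,T)$. Such a structure $\modelG$ has the \emph{extension property} for $p$, if the following holds: whenever $\modelB$ is a finite substructure of $\modelG$ with $C\subseteq B$, every finite extension of $\modelB$ which fits $p$ embeds into $\modelG$ by a mapping that fixes $B$ pointwise. The first lemma is Fagin's argument \cite{fagin}, applied under the condition $F_p$.

\begin{lemma}\label{lemma:generic}
    For every pattern $p$ there is a countably infinite structure $\modelG_p$, unique up to isomorphism over $C$, which fits $p$ and has the extension property. For a first-order sentence $\varphi$, the probability $\mu_n(\varphi\mid F_p)$ tends exponentially fast to $1$ if $\modelG_p\models\varphi$, and to $0$ otherwise. Given $p$ and $\varphi$, we can decide which case holds.
\end{lemma}
\begin{proof}
    Name the elements of $C$ by constants. Consider the theory which says that the structure fits $p$ and which contains, for all finite $\modelB\leq\modelB'$ that fit $p$ and satisfy $|B'-B|=1$, the axiom that every copy of $\modelB$ over $C$ extends to a copy of $\modelB'$.

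    Conditioned on $F_p$, the types of the elements outside $C$ are uniform in $T$, the facts which involve at least two distinct elements outside $C$ are fair coins, and all these choices are independent. Given a copy of $\modelB$, each of the remaining elements therefore extends it to a copy of $\modelB'$ independently, with a fixed probability $\varepsilon>0$. Thus the axiom fails with probability at most $n^{|B|}(1-\varepsilon)^{n-|B|}$.

    By compactness the theory is consistent. It has no finite models, since $T\neq\emptyset$, and its countable models are isomorphic by a back-and-forth argument. Hence it is complete, and decidable uniformly in $p$. Either $\varphi$ or $\neg\varphi$ follows from finitely many axioms, which gives the claim about probabilities.
\end{proof}

Fix now a sentence
\[\theta:=\exists z_1\dots\exists z_k\forall x\exists y_1\dots\exists y_m\,\psi(\bar z,x,\bar y),\]
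where $\psi$ is quantifier-free. We will extract finitely many patterns from $\theta$. Following \cite{jaakkola}, we record only those facts about a tuple of witnesses that $\psi$ actually reads.

\begin{definition}
    Let $\modelC$ be a finite structure, let $\bar c\in C^k$, and fix a set $D$ of $m+1$ new elements. A \emph{witness} for $\psi$ over $(\modelC,\bar c)$ is a pair $(s,v)$ with the following properties.
    \begin{enumerate}
        \item $s$ maps the variables $\bar z,x,\bar y$ to $C\cup D$, and $s(\bar z)=\bar c$.
        \item $v$ maps the set $\{R(s(\bar u))\mid R\in\tau,\ R(\bar u)\text{ occurs in }\psi\}$ to $\{0,1\}$, and agrees with $\modelC$ on the expressions whose arguments all lie in $C$.
        \item $\psi$ is true when equalities are evaluated by $s$ and the other atomic formulas by $v$.
    \end{enumerate}
\end{definition}

Every $d\in D$ in the range of $s$ has a profile $\rho_d$ over $C$. It consists of the values that $v$ gives to the expressions which contain $d$ and no other element of $D$, with $d$ replaced by $x$. If $s(x)\in D$, we call $\rho_{s(x)}$ the \emph{head} of the witness. The witness is $T$-\emph{supported}, if $[\rho_d]\cap T\neq\emptyset$ for all its profiles $\rho_d$. For a set $W$ of witnesses we let $T(W)$ be the union of the sets $[\rho]$, where $\rho$ ranges over the heads of members of $W$. We say that $W$ \emph{covers} $C$, if each $c\in C$ equals $s(x)$ for some $(s,v)\in W$.

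An assignment which maps $\bar z$ to $\bar c$ and satisfies $\psi$ in an extension $\modelA$ of $\modelC$ \emph{induces} a witness: we rename its values outside $C$ injectively to elements of $D$ and read $v$ from $\modelA$. The profiles of this witness are restrictions of the types of the renamed elements.

\begin{lemma}\label{lemma:evaluation}
    Let $p=(\modelC,T)$ be a pattern, let $\bar c\in C^k$, and let $W$ be the set of $T$-supported witnesses for $\psi$ over $(\modelC,\bar c)$. Then $\modelG_p\models\forall x\exists\bar y\,\psi(\bar c,x,\bar y)$ if and only if $W$ covers $C$ and $T\subseteq T(W)$.
\end{lemma}
\begin{proof}
    All witnesses induced in $\modelG_p$ are $T$-supported, and every type in $T$ is realized in $\modelG_p$. This gives the implication from left to right.

    Conversely, let $a\in G_p$. If $a\in C$, choose $(s,v)\in W$ with $s(x)=a$. Otherwise choose $(s,v)\in W$ whose head is extended by the type of $a$, and identify $s(x)$ with $a$. We define a structure on the union of $C$ and the range of $s$. On $C\cup\{a\}$ it agrees with $\modelG_p$. Every other element $d$ receives a type from $[\rho_d]\cap T$. The facts with at least two distinct elements outside $C$ follow $v$ where it is defined, and are false elsewhere. These three clauses concern disjoint sets of facts. The resulting structure fits $p$ and agrees with $v$, so it satisfies $\psi$ under $s$. By the extension property it embeds into $\modelG_p$ over $C\cup\{a\}$.
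\end{proof}

A \emph{base} is a pair $(\modelC,\bar c)$ such that $C=[j]$ for some $0\leq j\leq k$ and $\bar c\in C^k$ lists all elements of $C$, possibly with repetitions. A set $W$ of witnesses over a base is \emph{closed}, if all its members are $T(W)$-supported. A union of closed sets is closed, so there is a largest closed set $W^*$. The base is \emph{good}, if $W^*$ covers $C$ and $T(W^*)\neq\emptyset$. We let $\mathcal P(\theta)$ be the finite set of the patterns $(\modelC,T(W^*))$ that arise from good bases.

\begin{lemma}\label{lemma:patterns}
    If $p\in\mathcal P(\theta)$, then $\modelG_p\models\theta$. Every model of $\theta$ with more than $k$ elements fits a copy of some $p\in\mathcal P(\theta)$.
\end{lemma}
\begin{proof}
    The first claim follows from Lemma \ref{lemma:evaluation}, since the members of $W^*$ are $T(W^*)$-supported. For the second claim, suppose that $\modelA\models\forall x\exists\bar y\,\psi(\bar c,x,\bar y)$, and let $\modelC$ be the substructure on the elements of $\bar c$. After renaming, $(\modelC,\bar c)$ is a base. Let $W$ be the set of all witnesses induced in $\modelA$. Then $W$ covers $C$, and the type of every $a\in A-C$ belongs to $T(W)$. It follows that $W$ is closed, so $W\subseteq W^*$. As $A-C\neq\emptyset$, the base is good and $\modelA$ fits its pattern.
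\end{proof}

We cannot yet add up the probabilities \eqref{eq:fit}, because the events $F_p$ may overlap heavily. Consider the sentences
\[\exists z\forall x\,E(z,x),\qquad \exists z\forall x\,(x=z\lor P(x)),\qquad \exists z\forall x\,P(x).\]
In a typical model of the first one, $z$ is singled out because the constraint refers to it. In the second, $z$ is singled out because it violates the constraint. In the third, any element can serve as $z$. We will now discard the elements of the third kind.

Let $p=(\modelC,T)$ be a pattern. An atom is \emph{essential}, if changing its value in some type changes the membership of that type in $T$. Let $S$ be the set of elements of $C$ that occur in essential atoms. Membership in $T$ depends only on the atoms in $\At(S)$. For a finite set $U\supseteq S$, let $T^U$ be the set of types over $U$ whose restriction to $\At(S)$ extends to a member of $T$. Then $T^C=T$, and all sets $T^U$ have the same density and the same essential atoms. We define
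\[K:=S\cup\{c\in C-S\mid\tp_{\modelC}[c/S]\notin T^S\}\qquad\text{and}\qquad p^\circ:=(\modelC\restriction K,\,T^K).\]
The \emph{rank} of $p$ is $|K|$, and $p$ is \emph{reduced} if $K=C$. The pattern $p^\circ$ is reduced and has the same density and rank as $p$. Moreover, every structure $\modelA$ that fits $p$ satisfies
\begin{equation}\label{eq:kernel}
    K=S\cup\{a\in A-S\mid\tp_{\modelA}[a/S]\notin T^S\}.
\end{equation}

\begin{lemma}\label{lemma:reduction}
    Every structure that fits $p$ also fits $p^\circ$, and $\modelG_p\cong\modelG_{p^\circ}$.
\end{lemma}
\begin{proof}
    The first claim follows from \eqref{eq:kernel}. For the second it suffices to show that $\modelG_p$ has the extension property for $p^\circ$. Let $\modelB$ be a finite substructure of $\modelG_p$ with $K\subseteq B$, and let $\modelB'$ be a finite extension of $\modelB$ that fits $p^\circ$. We may assume that $B'\cap G_p=B$. Let $\modelB''$ be the union of $\modelB'$ and $\modelG_p\restriction(B\cup C)$, with no further true facts. The elements of $B'-B$ have their types over $K$ in $T^K$, and hence their types over $C$ in $T$. Thus $\modelB''$ fits $p$, and it embeds into $\modelG_p$ over $B\cup C$. We restrict this embedding to $\modelB'$.
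\end{proof}

\begin{lemma}\label{lemma:overlap}
    Let $n>2k$ and $\eta:=2^{-|\At([2k])|}$. Let $p\neq q$ be reduced patterns of the same density $\lambda$, whose domains are subsets of $[n]$ of size at most $k$. Then $\mu_n(F_p\cap F_q)\leq(\lambda-\eta)^{n-2k}$.
\end{lemma}
\begin{proof}
    Let $U$ be the union of the two domains, and let $T_p$ and $T_q$ be the two sets of types. Suppose first that $T_p^U\neq T_q^U$. Both sets have density $\lambda$, so their intersection has density at most $\lambda-\eta$. In a structure that fits both patterns, the types of all elements outside $U$ lie in this intersection, which gives the bound.

    Suppose then that $T_p^U=T_q^U$. In this case $p$ and $q$ have the same set $S$, and $T_p^S=T_q^S$. If some structure fitted both, then by \eqref{eq:kernel} they would have the same domain. They would then also have the same structure on it and the same set of types, contrary to $p\neq q$. Hence $F_p\cap F_q=\emptyset$.
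\end{proof}

The \emph{weight} of a pattern is the pair consisting of its density and its rank. We order weights lexicographically. The weight of $\theta$ is the largest weight of a member of $\mathcal P(\theta)$, or $(0,0)$ if $\mathcal P(\theta)$ is empty. The members of $\mathcal P(\theta)$ that attain it are called \emph{dominant}.

\begin{proof}[Proof of Theorem \ref{theorem:limit}]
    By Lemma \ref{lemma:patterns} the set $\mathcal P(\theta)$ is nonempty. Let $(\lambda,r)$ be the weight of $\theta$, and let $n>2k$. Let $\mathcal Q_n$ be the set of all copies of the patterns $p^\circ$, for $p\in\mathcal P(\theta)$, whose domain is contained in $[n]$. By Lemmas \ref{lemma:patterns} and \ref{lemma:reduction}, every model of $\theta$ with domain $[n]$ fits some $q\in\mathcal Q_n$, and $\modelG_q\models\theta$ for all $q\in\mathcal Q_n$.

    Let $\mathcal D_n$ consist of the members of $\mathcal Q_n$ of weight $(\lambda,r)$. Since $\mathcal Q_n$ has $O(n^j)$ members of rank $j$, equation \eqref{eq:fit} shows that the events $F_q$ with $q\in\mathcal Q_n-\mathcal D_n$ have total probability $O(n^{r-1}\lambda^n)$. By Lemma \ref{lemma:overlap}, the same bound holds for the sum of $\mu_n(F_q\cap F_{q'})$ over all distinct $q,q'\in\mathcal D_n$. The Bonferroni inequalities now give
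    \[\mu_n(\theta\land\varphi)=\sum_{q\in\mathcal D_n}\mu_n(F_q)\,\mu_n(\theta\land\varphi\mid F_q)+O(n^{r-1}\lambda^n).\]
    Let $\mathcal D$ be the set of members of $\mathcal D_n$ with domain $[r]$. It is nonempty and does not depend on $n$. Let $\mathcal D_\varphi:=\{q\in\mathcal D\mid\modelG_q\models\varphi\}$. For each $r$-element subset of $[n]$, the order-preserving renaming maps $\mathcal D$ bijectively onto the members of $\mathcal D_n$ with that domain. By \eqref{eq:fit} and Lemma \ref{lemma:generic},
    \[\mu_n(\theta\land\varphi)=\bigl(|\mathcal D_\varphi|+O(1/n)\bigr)\binom nr2^{-e(r)}\lambda^{n-r}.\]
    Taking $\varphi$ to be valid, we obtain the formula for $\mu_n(\theta)$. It follows that $\mu_n(\varphi\mid\theta)$ tends to $|\mathcal D_\varphi|/|\mathcal D|$, which is computable by Lemma \ref{lemma:generic}. If $k=0$, then there is only one base, and so $|\mathcal D|=1$.
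\end{proof}

By Lemma \ref{lemma:patterns}, the set $\mathcal P(\theta)$ is empty exactly when $\theta$ has no model with more than $k$ elements. Hence the above proof gives the following criteria.

\begin{corollary}\label{corollary:criteria}
    We have $\mu_n(\varphi\mid\theta)\to1$ if and only if $\mathcal P(\theta)\neq\emptyset$ and $\modelG_p\models\varphi$ for every dominant $p\in\mathcal P(\theta)$. For Ackermann sentences $\theta_0$ and $\theta_1$, we have $\mu_n(\theta_0)/\mu_n(\theta_1)\to0$ if and only if $\theta_0$ has a smaller weight than $\theta_1$.
\end{corollary}

Convergence fails as soon as the prefix has two universal quantifiers. To see this, let $\xi$ be the universal closure of
\begin{align*}
    &(P(x)\leftrightarrow P(y))\land(E(x,y)\to(U(x)\leftrightarrow\neg U(y)))\\
    &\quad\land(P(x)\to\neg V(x))\land((\neg P(x)\land\neg U(x))\to(\neg V(x)\land\neg V'(x))).
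\end{align*}
On the domain $[n]$, the numbers of models of $\xi$ in which $P$ is full and empty are, respectively,
\[a_n=2^n\sum_j\binom nj4^{j(n-j)}\qquad\text{and}\qquad b_n=\sum_j\binom nj4^{j(n+1-j)}.\]
Put $\sigma_0:=\sum_{i\in\mathbb Z}4^{-i^2}$ and $\sigma_1:=\sum_{i\in\mathbb Z}4^{-(i+1/2)^2}$. Complete the squares in the exponents and divide both sums by the largest binomial coefficient. By dominated convergence, $b_n/a_n$ tends to $\sqrt2\,\sigma_1/\sigma_0$ along even $n$ and to $\sqrt2\,\sigma_0/\sigma_1$ along odd $n$. Since $\sigma_1<1.505<\sigma_0$, the sequence $\mu_n(\exists x\,P(x)\mid\xi)$ has no limit.

\section{Proof of the upper bounds}

Let $\ell$ be the length of the input, which we pad to length $N:=2^{\ell^2}$. In this section all polynomial bounds, including those in the names of complexity classes, refer to $N$. We have to show that the criteria of Corollary \ref{corollary:criteria} can be checked in $\mathrm P$ if $k=0$, in $\PP$ if $k=1$, and in $\PNPPP$ in general. For growth comparison we give both sentences the same number $k$ of leading quantifiers.

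If $|C|\leq\ell$, then the length of the description of a structure on $C$, the size of $\At(C)$ and the number of witnesses over any $(\modelC,\bar c)$ are all $2^{O(\ell\log\ell)}$, and hence polynomial. Given a base, we compute $W^*$ by starting from the set $W$ of all witnesses and repeatedly deleting those that are not $T(W)$-supported. This takes polynomial time, because $[\rho]\cap T(W)\neq\emptyset$ holds exactly when $\rho$ agrees with some head on their common domain. Thus we can decide in polynomial time whether the base is good. If it is, then the list of heads is a formula in disjunctive normal form (DNF) over the variables $\At(C)$ which defines the set $T$ of its pattern. From now on patterns are represented in this way.

\begin{lemma}\label{lemma:questions}
    The following hold for the patterns $p$ and $q$ of good bases.
    \begin{enumerate}
        \item The integer $2^{|\At([k])|}\delta(p)$ is a $\SharpP$ function of $p$. In particular, deciding whether $\delta(p)<\delta(q)$ is in $\PP$.
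        \item Deciding whether an atom is essential is in $\NP$. Given the essential atoms, the rank of $p$ can be computed in polynomial time.
        \item For $\varphi\in[\forall\exists^*]_=$, deciding whether $\modelG_p\models\varphi$ is in $\mathrm{coNP}$.
        \item For $\varphi\in[\exists^*\forall\exists^*]_=$, deciding whether $\modelG_p\models\varphi$ is in $\NP^{\NP}$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Let $p=(\modelC,T)$. The integer in the first claim is the number of types over $[k]$ that satisfy the DNF. An atom is shown to be essential by guessing a type. Once $S$ is known, we test whether a type over $S$ is in $T^S$ by extending it arbitrarily and evaluating the DNF, and this gives $K$. For the third claim we apply Lemma \ref{lemma:evaluation} to the quantifier-free part of $\varphi$, with $\bar c$ empty. The set $W$ can be computed in polynomial time, and $T\subseteq T(W)$ is an implication between two DNFs.

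    Finally, let $\varphi=\exists z_1\dots\exists z_j\forall x\exists\bar y\,\chi$. Consider an extension $\modelC'$ of $\modelC$ by at most $j$ elements which fits $p$, and let $p':=(\modelC',T^{C'})$. By the extension property we may regard $\modelC'$ as a substructure of $\modelG_p$. Then $\modelG_p$ fits $p'$, and it has the extension property for $p'$, since every structure that fits $p'$ fits $p$. Thus $\modelG_p\cong\modelG_{p'}$ over $C'$. Every $j$-tuple of $\modelG_p$ lies in such a substructure $\modelC'$. We can therefore guess $\modelC'$ and a $j$-tuple of its elements, and run the $\mathrm{coNP}$ test of Lemma \ref{lemma:evaluation} on $p'$. The set $T^{C'}$ is defined by the same DNF as $T$.
\end{proof}

Suppose that $k=0$. There is one base, and there are at most $2^\ell$ types over its empty domain. The density and the test in Lemma \ref{lemma:evaluation} can thus be evaluated by listing all types, so both padded problems are in $\mathrm P$.

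Suppose that $k=1$. A base is a structure with one element, so there are at most $2^\ell$ bases, and we can list the patterns of all good bases in polynomial time. We then ask the following questions simultaneously: for all listed $p$ and $q$ whether $\delta(p)<\delta(q)$; for every $p$ and every atom whether the atom is essential; and, in the case of entailment, for every $p$ whether $\modelG_p\models\varphi$. These are polynomially many $\PP$ questions. Their answers determine the order of the weights, and so the criteria of Corollary \ref{corollary:criteria} can be evaluated from them in polynomial time. By (C1) both padded problems are in $\PP$.

In the general case there are too many bases to list, but we can guess one. By Lemma \ref{lemma:questions} and (C2), a $\PP$ oracle suffices to compute in polynomial time the weight of its pattern $p$ and the truth value of any Ackermann query in $\modelG_p$. Hence the following two questions are in $\NP^{\PP}$.
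\begin{enumerate}
    \item Is there $p\in\mathcal P(\theta)$ whose weight is at least a given weight?
    \item Is there $p\in\mathcal P(\theta)$ of a given weight such that $\modelG_p\not\models\varphi$?
\end{enumerate}
A weight is described by polynomially many bits, so binary search with the first question finds the weight of a sentence. This solves growth comparison. One further question of the second kind solves almost sure entailment. Thus both padded problems are in $\PNPPP$, which completes the proof of the upper bounds.

If arities are bounded by a constant, then all bases and types above have descriptions of length $\ell^{O(1)}$ and can be listed. In that case both problems are in \textsc{ExpTime} for the whole Ackermann fragment.

\section{Proof of the lower bounds}

For $k=0$ we reduce from the satisfiability problem of $[\forall\exists^2]$, which is \textsc{ExpTime}-hard \cite{furer}. Given $\forall x\exists y_1\exists y_2\,\psi$, take a new unary symbol $P$ and let
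\[\theta_0:=\forall x\,\neg P(x),\qquad\theta_1:=\forall x\exists y_1\exists y_2\,\bigl(P(x)\to(\psi\land P(y_1)\land P(y_2))\bigr).\]
Since $\theta_0$ implies $\theta_1$, we have $\mu_n(\exists x\,P(x)\mid\theta_1)=1-\mu_n(\theta_0)/\mu_n(\theta_1)$. If the given sentence is unsatisfiable, then $\theta_1$ is equivalent to $\theta_0$, and this number is $0$. Otherwise $\theta_1$ has a model in which $P$ is nonempty. By Lemma \ref{lemma:patterns} this model fits the only pattern $p\in\mathcal P(\theta_1)$. Hence $\modelG_p\models\exists x\,P(x)$, and the number tends to $1$. This proves both lower bounds for $k=0$.

For the remaining cases we first put the two complexity classes in a common form. The encoding of oracle answers in the following proof is due to Krentel \cite{krentel}.

\begin{lemma}\label{lemma:minimum}
    For every $L\in\PNPPP$ there are $f_0,f_1\in\SharpP$ and a polynomial $q$ such that the numbers
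    \[M_b(w):=\min\{f_b(w,u)\mid u\in\{0,1\}^{q(|w|)}\}\]
    satisfy $M_0(w)>M_1(w)$ if $w\in L$, and $M_0(w)<M_1(w)$ if $w\notin L$. If $L\in\PP$, we can take $q=0$.
\end{lemma}
\begin{proof}
    If $L\in\PP$, let $f_0$ be twice the number of accepting paths, and let $f_1$ be one more than twice the number of rejecting paths.

    In general, let $L$ be decided by a machine with an oracle $X\in\NP^{\PP}$. We may assume that, whatever answers it receives, the machine runs in polynomial time and asks exactly $t=t(|w|)$ questions. For an answer sequence $a\in\{0,1\}^t$, let $w_1,\dots,w_t$ be the questions asked, let $\mathrm{acc}(a)\in\{0,1\}$ tell whether the machine accepts, and let $\nu(a):=\sum_i(1-a_i)2^{t-i}$. A string $u$ encodes $a$ together with strings $c_1,\dots,c_t$ as in (C4), padded to a common length. We define
    \begin{align*}
        h(w,u)&:=\textstyle\sum_{i:\,a_i=1}h_X(w_i,c_i)^2,\\
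        f_0(w,u)&:=2^{t+1}h(w,u)+2\nu(a)+\mathrm{acc}(a),\\
        f_1(w,u)&:=2^{t+1}h(w,u)+2\nu(a)+1-\mathrm{acc}(a).
    \end{align*}
    Let $a^*$ be the sequence of correct answers. For $a=a^*$ we can choose the strings $c_i$ so that $h=0$. If $a$ is lexicographically larger than $a^*$, then at the first difference $a$ gives a positive answer to a question outside $X$, so $h\geq1$. Since $2\nu(a)+1<2^{t+1}$ for all $a$, both minima are attained with $h=0$ and $a=a^*$. Thus $M_0(w)-M_1(w)=2\,\mathrm{acc}(a^*)-1$.

    By (C3) the functions $f_0$ and $f_1$ are in $\mathrm{GapP}$. If a $\SharpP$ function $f$ counts strings of length $d$, then $2^d-f$ is in $\SharpP$. Hence adding $2^{d(|w|)}$ to both $f_0$ and $f_1$, for a sufficiently large polynomial $d$, turns them into $\SharpP$ functions.
\end{proof}

Next we represent these functions by circuits. We consider Boolean circuits $H$ whose set of gates is $\{0,1\}^m$ and whose output gate is $1^m$. Each gate is a \emph{parameter}, an \emph{input}, one of the constants $0$ and $1$, or the NAND of two gates. For an assignment $u$ to the parameters, $\#H(u)$ is the number of assignments to the inputs which make the output true. A \emph{description} of $H$ is a Boolean circuit $\Delta$ which maps each $i\in\{0,1\}^m$ to the kind of the gate $i$ and to two strings in $\{0,1\}^m$. If $i$ is a NAND gate, these strings are its predecessors.

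Let $f\in\SharpP$, let $q$ be a polynomial, and let $w'$ denote $w$ padded to length $2^{|w|^d}$. From $w$ we can compute in polynomial time a description of a circuit $H$ with $q(|w'|)$ parameters such that $\#H(u)=f(w',u)$ for all $u$. This is the standard succinct form of the Cook--Levin construction \cite[Section 20.1]{papadimitriou}. Indeed, $f(w',u)$ is the number of certificates of a fixed length that a polynomial time verifier accepts. We take the tableau circuit of this verifier, with $w'$ given by constants, $u$ by parameters and the certificate by inputs. A gate is named by a time, a tape position and an index in a gadget of constant size, so its kind and its predecessors are computable in time polynomial in $|w|$. Unused names become constant gates, which also allows us to increase $m$.

The following lemma turns the count into a growth rate. Using existentially quantified variables as bits goes back to the \textsc{NExpTime} lower bound of \cite{kolaitisvardi}. Here one of the two bit values is the universally quantified element.

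\begin{lemma}\label{lemma:sentence}
    From a description of $H$ we can compute in polynomial time a sentence $\theta_H\in[\exists^2\forall\exists^*]_=$ such that
    \[\lim_{n\to\infty}\mu_n(\theta_H)^{1/n}=\lambda_H:=1-2^{-2^m}\min_u\#H(u)\geq\frac12.\]
    If $H$ has no parameters, we can take $\theta_H\in[\exists\forall\exists^*]_=$.
\end{lemma}
\begin{proof}
    A \emph{valuation} is a mapping $g:\{0,1\}^m\to\{0,1\}$. Given $u$, we say that $g$ has an \emph{error} at a gate $i$ in the following four cases.
    \begin{itemize}
        \item $i$ is a parameter and $g(i)\neq u(i)$.
        \item $i$ is a constant and $g(i)$ is not its value.
        \item $i$ is a NAND gate with predecessors $j$ and $l$, and $g(i)\neq1-g(j)g(l)$.
        \item $i=1^m$ and $g(i)=0$.
    \end{itemize}
    Exactly $\#H(u)$ of the $2^{2^m}$ valuations have no error. They all satisfy $g(1^m)=1$, so $\lambda_H\geq1/2$.

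    We use a relation symbol $R$ of arity $m+1$ and a relation symbol $Q$ of arity $m$. The tuple $\bar y$ consists of four $m$-tuples of variables $\bar y_1,\bar y_2,\bar y_3,\bar y_4$ and of one variable for each gate of the description $\Delta$. The \emph{bit} of a variable $y$ is the truth value of $y=z_1$. Let $\beta$ be a quantifier-free formula which states the following.
    \begin{enumerate}
        \item Every variable of $\bar y$ outside $\bar y_4$ equals $z_1$ or $x$.
        \item Every variable of $\bar y_4$ equals $z_1$ or $z_2$, and $\bar y_4$ has the same bits as $\bar y_1$.
        \item The bits of the gate variables form the computation of $\Delta$ on the string $i$ of bits of $\bar y_1$. The bits of $\bar y_2$ and $\bar y_3$ are the two strings $j$ and $l$ that $\Delta$ outputs.
        \item One of the four error cases holds, when $g(i)$, $g(j)$, $g(l)$ and $u(i)$ are read as the truth values of $R(x,\bar y_1)$, $R(x,\bar y_2)$, $R(x,\bar y_3)$ and $Q(\bar y_4)$.
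    \end{enumerate}
    The third condition needs one equivalence for each gate and each output of $\Delta$, and the kind of $i$ can be read from the gate variables. Hence $\beta$ has polynomial size. We put $k:=2$ and
    \[\theta_H:=\exists z_1\exists z_2\forall x\exists\bar y\,\bigl(z_1\neq z_2\land(x=z_1\lor x=z_2\lor\beta)\bigr).\]
    If $H$ has no parameters, we omit $Q$, $\bar y_4$, the second condition and the first error case, and put $k:=1$ and $\theta_H:=\exists z_1\forall x\exists\bar y\,(x=z_1\lor\beta)$.

    Fix a tuple $\bar a$ of $k$ distinct elements of $[n]$ as the value of $\bar z$. Every element $b$ outside $\bar a$ defines a valuation $g_b$. Namely, $g_b(i)$ is the truth value of $R(b,\bar d)$, where $\bar d$ is obtained from $i$ by writing $a_1$ for $1$ and $b$ for $0$. If $k=2$, then $Q$ similarly defines an assignment $u$ to the parameters, with $a_1$ for $1$ and $a_2$ for $0$. By construction, $\exists\bar y\,\beta(\bar a,b,\bar y)$ holds if and only if $g_b$ has an error with respect to $u$.

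    All bits of $u$ and of the valuations $g_b$ are given by distinct facts of the structure, so they are independent and uniform. If $H$ has $t$ parameters, the probability that $\bar a$ witnesses $\theta_H$ is therefore
    \[2^{-t}\sum_u\bigl(1-2^{-2^m}\#H(u)\bigr)^{n-k}.\]
    There are at most $n^k$ tuples $\bar a$. Hence $2^{-t}\lambda_H^{n-k}\leq\mu_n(\theta_H)\leq n^k\lambda_H^{n-k}$, and the claim follows.
\end{proof}

We can now finish the proof of Theorem \ref{theorem:main}. Let $L$ be in $\PEXP$ or in $\ENPPP$, and let $k$ be $1$ or $2$, respectively. We apply Lemma \ref{lemma:minimum} to the padded version of $L$. Given $w$, we compute descriptions of circuits $H_0$ and $H_1$ for $f_0$ and $f_1$ with the same $m$. In the first case these circuits have no parameters. Lemma \ref{lemma:sentence} gives sentences $\theta_0,\theta_1\in[\exists^k\forall\exists^*]_=$. If $w\in L$, then $\lambda_{H_0}<\lambda_{H_1}$, and so $\mu_n(\theta_0)/\mu_n(\theta_1)\to0$. Otherwise $\lambda_{H_0}>\lambda_{H_1}$, and the ratio tends to infinity. This proves the lower bounds for growth comparison.

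For entailment, write $\theta_b=\exists\bar z\forall x\exists\bar y\,\psi_b$ with a common prefix, take a new unary symbol $P$, and let
\[\theta:=\exists\bar z\forall x\exists\bar y\,\bigl((P(x)\leftrightarrow P(z_1))\land(P(z_1)\to\psi_1)\land(\neg P(z_1)\to\psi_0)\bigr).\]
The models of $\theta$ are the models of $\theta_1$ in which $P$ is full and the models of $\theta_0$ in which $P$ is empty. Thus
\[\mu_n(\exists x\,P(x)\mid\theta)=\frac{\mu_n(\theta_1)}{\mu_n(\theta_0)+\mu_n(\theta_1)},\]
which tends to $1$ if $w\in L$ and to $0$ otherwise. Vacuous quantifiers extend the lower bounds from $k=2$ to all larger $k$. This completes the proof of Theorem \ref{theorem:main}.

The sentences $\theta_H$ show why the first leading quantifier matters here although it does not matter for satisfiability. A type over one element already consists of exponentially many bits. To build some model, it is enough to give each element one error, and a profile of polynomial size describes this error. To count the models, we need the number of types that contain an error anywhere, and profiles of polynomial size can overlap in complicated ways.

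\section{Conclusions}

We have shown that the uniformly random finite models of a relational Ackermann sentence with arbitrarily large models obey a first-order convergence law with computable rational limits. With equality and unbounded arities, almost sure entailment of $[\forall\exists^*]_=$ queries and growth comparison are complete for \textsc{ExpTime}, $\PEXP$ or $\ENPPP$, according to whether there are zero, one or at least two leading existential quantifiers.

For arbitrary first-order queries we have proved that the limit is computable, but we have not determined the exact complexity. We also leave open the complexity of almost sure entailment when both $\theta$ and the query belong to $[\exists\forall\exists^*]_=$. By Theorem \ref{theorem:main}, this problem is $\PEXP$-hard and belongs to $\ENPPP$.

\end{document}
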